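# Bias and Optimal Regret in Adaptive Tracking with Binary-Valued Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected Quasi-Newton algorithm of Zhang, Zhao and Guo for binary-valued observations uses a worst-case lower bound of the noise density as its gain. It is consistent under the Lai–Wei excitation condition, and its tracking regret is $O(\log n)$ without excitation. We ask what it learns inside its own tracking loop, and what the worst-case gain costs. We prove that the estimate converges almost surely to an explicit deterministic point. For set-point tracking with an unknown intercept and the standard tuning, this point differs from the true parameter whenever the latter is interior to the projection set. We also prove an exact logarithm law for the regret. It shows that the bias compensates for the gain, and that efficiency is lost only when the projection cuts the bias short. Enlarging the projection set by one vertex, and bounding the density from above instead of from below, gives a controller that attains a lower bound which we prove for all controllers. The external signals need not be persistently exciting.

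## 1. Introduction

### 1.1 Background

This paper concerns the stochastic control system

$$y_{k+1}=\phi_k^\top\theta+v_{k+1}=h^\top z_k+bu_k+v_{k+1},\qquad k\ge0.\tag{1}$$

Here $u_k$ is the input, $z_k\in\mathbb R^q$ is a measured signal, $v_{k+1}$ is the noise, and $\phi_k=(z_k,u_k)$. The parameter $\theta=(h,b)$ is unknown, with $b>0$. The sensor reports only

$$s_{k+1}=\mathbf 1\{y_{k+1}\ge c_k\}.\tag{2}$$

The aim is to keep $\phi_k^\top\theta$ close to a reference $y^*_{k+1}$.

Zhang, Zhao and Guo (2021), abbreviated ZZG, estimate $\theta$ by a projected Quasi-Newton recursion and choose $u_k$ so that $\phi_k^\top\hat\theta_k=y^*_{k+1}$. Their Example 3 has $z_k\equiv1$, a fixed threshold and a constant reference. In this loop the input varies only through the errors of the estimator. Their theory gives logarithmic regret, but does not say where $\hat\theta_k$ goes. We answer this question, and the answer determines the regret exactly.

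### 1.2 Related works

Identification with binary sensors was initiated by Wang, Zhang and Yin (2003). ZZG proved consistency under the condition of Lai and Wei (1982),

$$\log\lambda_{\max}\Big\{\sum_{k<n}\phi_k\phi_k^\top\Big\}=o\Big(\lambda_{\min}\Big\{\sum_{k<n}\phi_k\phi_k^\top\Big\}\Big).\tag{3}$$

Zhang and Guo (2023) noted that the worst-case gain degrades performance. They reached the Cramér–Rao bound with a second recursion, for Gaussian noise and under excitation stronger than (3). Zhang and Guo (2024) treated tracking without prior bounds on the parameter or the input.

For regular sensors, Lai (1986) studied asymptotically efficient control and Guo (1995) proved logarithm laws. Becker, Kumar and Wei (1985) and Kumar (1990) showed that closed-loop estimates converge to a random multiple of $\theta$. The closest recent work is Liu (2026), who proves consistency and an exact logarithm law for the least-squares regulator with unknown input gain. As in that paper, we separate the scale of the parameter from its other coordinates and show that feedback supplies logarithmic information about the scale.

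For $z_k\equiv1$ the problem is one of sequential quantile estimation. Lai and Robbins (1979, 1981) obtained logarithmic cost and consistent slope estimates for scalar stochastic approximation. Ying and Wu (1997) analysed truncated likelihood recursions, allowing a misspecified model.

Three points are not settled by these works. First, the consistency theory for binary sensors does not apply to the loop above, where (3) will be shown to fail. Second, the least-squares theory involves no gain mismatch, nonlinear sensor or permanently active projection. Third, to our knowledge the optimal regret constant for (1)–(2) with vector signals has not been determined.

### 1.3 Contributions

- We find the almost sure closed-loop limit of the estimate. In Example 3 of ZZG, the true parameter is $(0.5,0.8)$ and the limit is $(-0.25,2)$.
- We prove an exact logarithm law for the regret. It allows a general convex projection set and decaying excitation in $z_k$.
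- We prove an almost sure lower bound for all controllers and attain it with a single recursion. For set-point tracking, that recursion uses one value of the noise distribution function and an upper bound on one value of its density.

Section 2 states the results and Section 3 proves them. Section 4 evaluates them on examples, and Section 5 concludes.

## 2. The main results

### 2.1 Notations and assumptions

We take $y^*_{k+1}=h_*^\top z_k$ with $h_*$ known. This covers the zero reference, and any set point if the model has an intercept. Any other reference can be *appended* to $z_k$ as a last coordinate whose true coefficient is zero. Put

$$\theta_*=(h_*,0),\qquad \theta(t)=\theta_*+t(\theta-\theta_*).$$

All the parameters $\theta(t)$ with $t>0$ prescribe the same input. Define

$$\delta_k=c_k-y^*_{k+1},\quad d_k=\phi_k^\top\theta-y^*_{k+1},\quad R_k=d_k^2,\quad \ell_n=\log\det\Big(I+\sum_{k<n}z_kz_k^\top\Big).$$

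We call $\delta_k$ the offset and $R_k$ the regret.

**Assumption 1.** The signal $z_k$ is adapted to a filtration $\{\mathcal F_k\}$ and bounded by a constant. One of the following holds:

(a) $\{z_k\}$ is deterministic, $\ell_n\to\infty$, and $\ell_n=o(\lambda_{\min}\{\sum_{k<n}z_kz_k^\top\})$;

(b) $\liminf_n n^{-1}\lambda_{\min}\{\sum_{k<n}z_kz_k^\top\}>0$ a.s.

Case (a) is the Lai–Wei condition for $z_k$ alone. Case (b) allows $z_k$ to depend on past data, and gives $\ell_n\sim q\log n$. No excitation of the full regressor $\phi_k$ is assumed.

**Assumption 2.** The noise $v_{k+1}$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$, and has a continuous distribution function $F$. The offsets are deterministic and lie in a compact set, on a neighbourhood of which $F$ has a continuous positive derivative $f$.

At the target, the variance and the Fisher information of one observation are

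$$\sigma_k^2=F(\delta_k)(1-F(\delta_k)),\qquad \mathcal I_k=f(\delta_k)^2/\sigma_k^2.$$

**Assumption 3.** The set $D\subset\mathbb R^{q+1}$ is compact and convex. There is $K_D>0$ such that $\|h'-h_*\|\le K_Db'$ for all $(h',b')\in D$.

Every compact convex subset of $\{b'>0\}$ satisfies this assumption. So does its convex hull with $\theta_*$.

### 2.2 Recursive algorithm and adaptive controller

For $Q>0$, let $\Pi_Q(x)$ be the minimizer of $(x-y)^\top Q(x-y)$ over $y\in D$.

**Algorithm 1.** Fix $\hat\theta_0\in D$, $P_0>0$ and deterministic gains $\beta_k>0$. Writing $\hat\theta_k=(\hat h_k,\hat b_k)$, set

$$\begin{aligned}
u_k&=(h_*-\hat h_k)^\top z_k/\hat b_k\qquad(u_k=0\text{ if }\hat b_k=0),\\
e_{k+1}&=s_{k+1}-1+F(\delta_k),\\
P_{k+1}^{-1}&=P_k^{-1}+\sigma_k^{-2}\beta_k^2\phi_k\phi_k^\top,\\
\hat\theta_{k+1}&=\Pi_{P_{k+1}^{-1}}\big(\hat\theta_k+\sigma_k^{-2}\beta_kP_{k+1}\phi_ke_{k+1}\big).
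\end{aligned}$$

By Assumption 3, $|u_k|\le K_D\|z_k\|$ and $\phi_k^\top\hat\theta_k=y^*_{k+1}$ for all $k$.

**Remark 1.** For a constant offset this is exactly the algorithm and controller of ZZG, whose gain matrix is $\sigma_k^{-2}P_k$. Any noise mean is absorbed in the reference. The weights $\sigma_k^{-2}$ matter only when the offset varies.

**Assumption 4.** We have $f(\delta_k)/\beta_k\to g\in(0,\infty)$, and one of the following holds:

(A) $\theta\in\operatorname{int}D$, the noise has density $f$, and $\beta_k\le\inf_{|x|\le LM+C}f(x)$. Here $L$ bounds the norm on $D$, $M$ bounds $\|\phi_k\|$, and $C$ bounds $|c_k|$.

(B) $\theta_*\in D$, and $\theta(t)\in\operatorname{int}D$ for some $t>0$.

Case (A) is the tuning of ZZG. Case (B) imposes no inequality between $\beta_k$ and $f$.

### 2.3 Global convergence results

Define the deterministic numbers

$$\bar t=\max\{t:\theta(t)\in D\},\qquad t_\infty=\min\{g,\bar t\},\qquad r=1-t_\infty/g\in[0,1).$$

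**Theorem 1.** Under Assumptions 1–4, almost surely,

$$\hat\theta_n\to\theta_*+t_\infty(\theta-\theta_*),\tag{4}$$

$$\frac{\lambda_{\min}\{P_n^{-1}\}}{\ell_n}\to\frac1{t_\infty(2g-t_\infty)\|\theta-\theta_*\|^2}.\tag{5}$$

**Corollary 1.** Under the conditions of Theorem 1 in case (A), suppose that the offset is constant. Let the gains be non-increasing with $\beta_0<\inf_{|x|\le LM+C}f(x)$, as ZZG prescribe. Then $\hat b_n\to t_\infty b>b$ a.s. Moreover, the two quantities compared in (3) tend to infinity at the same order.

Indeed, here $g>1$ and $\bar t>1$, and the left side of (3) has order $\ell_n$. Thus the algorithm's own tracking loop lies exactly on the boundary of condition (3), and the estimate is inconsistent there with probability one.

**Theorem 2.** Under Assumptions 1–4,

$$\lim_{n\to\infty}\frac1{\ell_n}\sum_{k<n}\mathcal I_kR_k=\frac1{1-r^2}\qquad\text{a.s.}\tag{6}$$

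In particular, for a constant offset $\delta$,

$$\sum_{k<n}R_k\sim\frac{F(\delta)(1-F(\delta))}{f(\delta)^2}\cdot\frac{\ell_n}{1-r^2}\qquad\text{a.s.}$$

**Remark 2.** With $\rho=g/t_\infty$, the constant in (6) is $\rho^2/(2\rho-1)$. This is the classical loss factor of a Robbins–Monro scheme whose step is $\rho$ times too large (see Lai and Robbins, 1979). The conservative gain enlarges the step by the factor $g$, and the overestimate of $b$ reduces it by the factor $t_\infty$. The two cancel exactly when $D$ contains the wrong parameter $\theta(g)$.

The next theorem shows that the constant $1$ is optimal. Let $\Theta=\mathbb R^q\times(0,\infty)$. For an appended reference, let $\Theta$ be the part of this set where the last coordinate of $h$ is zero, with its $q$-dimensional Lebesgue measure.

**Theorem 3.** Let Assumption 2 hold. Let $z_k$ and $u_k$ be any measurable functions of $s_1,\dots,s_k$ and of a random element independent of the noise. These functions and the law of that element may depend on $F$ but not on $\theta$. Suppose $z_k$ is bounded by a constant. Then, for Lebesgue-almost every $\theta\in\Theta$,

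$$\liminf_{n\to\infty}\frac1{\ell_n}\sum_{k<n}\mathcal I_kR_k\ge1\qquad\text{a.s. on }\{\ell_n\to\infty\}.$$

An exceptional set is unavoidable, since a fixed linear control law has zero regret for some parameters.

**Corollary 2.** Let Assumptions 1 and 2 hold. Let $D_0\subset\Theta$ be compact and convex, with $\theta$ in its interior relative to $\Theta$. Run Algorithm 1 with

$$D=\operatorname{conv}(D_0\cup\{\theta_*\}).$$

(i) If $\beta_k=f(\delta_k)$, then $\hat\theta_n\to\theta$ and $\sum_{k<n}\mathcal I_kR_k\sim\ell_n$ a.s., although (3) fails.

(ii) If $\delta_k\equiv\delta$ and $\beta_k\equiv\beta$ for any $\beta\ge f(\delta)$, then $\sum_{k<n}\mathcal I_kR_k\sim\ell_n$ a.s.

In both cases (B) holds and $g\le1\le\bar t$, so $r=0$. In (ii) the controller knows only $F(\delta)$ and an upper bound on $f(\delta)$. By Theorem 3, complete knowledge of $F$ cannot improve its leading constant.

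## 3. Proofs of the main results

We use three standard facts. In Lemmas 2 and 3, $\varepsilon_k$ is $\mathcal F_{k+1}$-measurable and $E[\varepsilon_k\mid\mathcal F_k]=0$.

**Lemma 1** (first-order condition for a projection). For all $y\in D$, we have $(x-\Pi_Q(x))^\top Q(y-\Pi_Q(x))\le0$.

**Lemma 2** (Lai and Wei, 1982). If $\sup_kE[\varepsilon_k^2\mid\mathcal F_k]<\infty$ a.s. and $a_k$ is $\mathcal F_k$-measurable, then $\sum_{k<n}a_k\varepsilon_k=o(\sum_{k<n}a_k^2)+O(1)$ a.s.

**Lemma 3** (Hoeffding, 1963; Azuma, 1967). If $|\varepsilon_k|\le B$ and the $a_k$ are deterministic, then

$$P\Big(\max_{m\le n}\Big|\sum_{k<m}a_k\varepsilon_k\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2B^2\sum_{k<n}a_k^2}\Big).$$

Until the proof of Theorem 3, Assumptions 1–4 are in force and asymptotic statements hold almost surely. The letter $K$ denotes deterministic constants. We often use the following consequence of $\ell_n\uparrow\infty$: if $\sum_{k<n}|a_k|=O(\ell_n)$ and $a'_k\to0$, then $\sum_{k<n}|a_ka'_k|=o(\ell_n)$.

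**Change of coordinates.** Let $\psi_k=E[e_{k+1}\mid\mathcal F_k]=F(\delta_k)-F(\delta_k-d_k)$, and put

$$x_k=\frac{\beta_kz_k}{\sigma_k},\qquad \xi_k=\frac{\beta_kd_k}{\sigma_k},\qquad \varepsilon_k=\frac{e_{k+1}-\psi_k}{\sigma_k},\qquad g_k=\frac{\psi_k}{\beta_kd_k},$$

with $g_k=f(\delta_k)/\beta_k$ if $d_k=0$. These sequences are bounded by constants, and $|\xi_k|\le K\|x_k\|$. Write $\eta_k=e_{k+1}/\sigma_k=g_k\xi_k+\varepsilon_k$.

There is a constant $\underline t>0$ such that

$$\theta(\underline t)\in\operatorname{int}D,\qquad g_k\ge\underline t\ \text{ for all }k.\tag{7}$$

In case (A), take $\underline t=1$, since $|\delta_k|$ and $|\delta_k-d_k|$ are at most $LM+C$. In case (B), $g_k$ is bounded away from zero, because $d_k$ is bounded, $F$ is monotone, and $f$ is bounded below near the offsets. By convexity, every small $\underline t>0$ then works.

Define the invertible linear map $A(\alpha,t)=(\alpha,0)+t(\theta-\theta_*)$, and write

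$$\hat\theta_k=\theta_*+A\vartheta_k,\qquad\vartheta_k=(\alpha_k,t_k),\qquad G_k=A^\top P_k^{-1}A,\qquad X_k=(x_k,\xi_k).$$

Then $X_k=\beta_k\sigma_k^{-1}A^\top\phi_k$ and $G_{k+1}=G_k+X_kX_k^\top$. The control law becomes

$$X_k^\top\vartheta_k=x_k^\top\alpha_k+t_k\xi_k=0.\tag{8}$$

The point $\vartheta_{k+1}$ is the $G_{k+1}$-projection of $\vartheta_k^+=\vartheta_k+G_{k+1}^{-1}X_k\eta_k$ onto $D'=A^{-1}(D-\theta_*)$. Put $\nu_k=G_{k+1}(\vartheta_k^+-\vartheta_{k+1})$. By (8) and Lemma 1,

$$G_n\vartheta_n=G_0\vartheta_0+\sum_{k<n}X_k\eta_k-\sum_{k<n}\nu_k,\tag{9}$$

$$\nu_k^\top(\vartheta-\vartheta_{k+1})\le0\qquad\text{for all }\vartheta\in D'.\tag{10}$$

**Regression on the external signal.** Let $Z_n=Z_0+\sum_{k<n}x_kx_k^\top$ be the upper left $q\times q$ block of $G_n$. It lies between two constant multiples of $I+\sum_{k<n}z_kz_k^\top$. Hence

$$\log\det Z_n=\ell_n+O(1),\qquad \ell_n=o(\lambda_{\min}\{Z_n\}).\tag{11}$$

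Put $l_k=x_k^\top Z_k^{-1}x_k$ and $\pi_k=1/(1+l_k)$. Then $l_k\le K$ and $\pi_k\to1$. For a real sequence $a$, define

$$\|a\|_n^2=\sum_{k<n}a_k^2,\qquad \bar a_n=Z_n^{-1}\sum_{k<n}x_ka_k,\qquad [a]_n^2=\bar a_n^\top Z_n\bar a_n,$$

$$(Ha)_k=x_k^\top\bar a_k,\qquad Ua=a-Ha.$$

Note that $(Ha)_k^2\le l_k[a]_k^2$. We write $a\simeq a'$ if $\|a-a'\|_n^2=o(\ell_n)$.

Part (i) of the next lemma is the recursive-residual identity (Brown, Durbin and Evans, 1975). For constant $x_k$, $H$ is essentially the Cesàro operator. Our use of $U$ as a near-isometry is modelled on Brown, Halmos and Shields (1965).

**Lemma 4.** (i) For all sequences $a,a'$,

$$\sum_{k<n}a_ka'_k=\bar a_n^\top Z_n\bar a'_n+\sum_{k<n}\pi_k(Ua)_k(Ua')_k.\tag{12}$$

(ii) We have $[a]_n\le\|a\|_n$ and $\|Ua\|_n+\|Ha\|_n\le K\|a\|_n$. If $\|a\|_n^2=O(\ell_n)$, then $\|Ua\|_n^2=\|a\|_n^2-[a]_n^2+o(\ell_n)$.

(iii) If vectors $\Gamma_n$ satisfy $\Gamma_n=O(\ell_n)$, then $\Gamma_n^\top Z_n^{-1}\Gamma_n=o(\ell_n)$ and $(x_k^\top Z_k^{-1}\Gamma_k)_k\simeq0$.

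**Proof.** For every $\alpha$,

$$\alpha^\top Z_0\alpha+\sum_{k<n}(a_k-x_k^\top\alpha)^2=\|a\|_n^2-[a]_n^2+(\alpha-\bar a_n)^\top Z_n(\alpha-\bar a_n).$$

Adding $(a_n-x_n^\top\alpha)^2$ raises the minimum over $\alpha$ by $\pi_n(Ua)_n^2$. Summation and polarization give (i). Part (ii) follows because $\pi_k$ is bounded below and tends to one.

The first claim in (iii) follows from (11). For the second, put $\tau_k=\operatorname{tr}Z_k^{-1}$. Then $\tau_k-\tau_{k+1}=\pi_k\|Z_k^{-1}x_k\|^2$ and $(1+\ell_k)\tau_k\to0$. Summation by parts gives

$$\sum_{k<n}(1+\ell_k)^2(\tau_k-\tau_{k+1})\le\tau_0+2\sum_{1\le k<n}(1+\ell_k)\tau_k(\ell_k-\ell_{k-1})=o(\ell_n).\qquad\square$$

The next lemma is the Lyapunov argument of ZZG, with the projection term retained.

**Lemma 5.** $\|\xi\|_n^2+\sum_{k<n}\|\nu_k\|=O(\ell_n)$.

**Proof.** By (7), $D'$ contains a closed ball of some radius $\rho_0>0$ about $\vartheta^\circ=(0,\underline t)$. Maximizing (10) over this ball gives $\nu_k^\top(\vartheta_{k+1}-\vartheta^\circ)\ge\rho_0\|\nu_k\|$.

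Let $V_k=(\vartheta_k-\vartheta^\circ)^\top G_k(\vartheta_k-\vartheta^\circ)$. By (8), $X_k^\top(\vartheta_k-\vartheta^\circ)=-\underline t\xi_k$. Using $g_k\ge\underline t$, we get

$$\begin{aligned}
V_{k+1}+2\rho_0\|\nu_k\|&\le(\vartheta_k^+-\vartheta^\circ)^\top G_{k+1}(\vartheta_k^+-\vartheta^\circ)\\
&=V_k+\underline t^2\xi_k^2-2\underline t\xi_k\eta_k+\eta_k^2X_k^\top G_{k+1}^{-1}X_k\\
&\le V_k-\underline t^2\xi_k^2-2\underline t\xi_k\varepsilon_k+K\log\frac{\det G_{k+1}}{\det G_k}.
\end{aligned}$$

Since $\|X_k\|\le K\|z_k\|$, we have $\log\det G_n=O(\ell_n)$. Summing and applying Lemma 2 completes the proof. $\square$

**Lemma 6.** For every $j\ge0$, $[H^j\varepsilon]_n^2=O(\log\ell_n)$. Moreover, $\|H\varepsilon\|_n^2\sim\ell_n$.

**Proof.** Consider first Assumption 1(b). Lemma 3, applied to the coordinates of $x_k\varepsilon_k$ along dyadic times, gives $[\varepsilon]_n^2=O(\log\log n)$. If $[a]_k^2=O(\log\log k)$, then $(Ha)_k^2=O(k^{-1}\log\log k)$, and therefore

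$$[Ha]_n=O\Big(n^{-1/2}\sum_{k<n}|(Ha)_k|\Big)=O(\sqrt{\log\log n}).$$

The first claim follows by induction.

Under Assumption 1(a), $H$ is deterministic. Let $n_i=\min\{n:\ell_n\ge i\}$. The ratios $\det Z_{n_{i+1}}/\det Z_{n_i}$ are bounded, so $Z_{n_{i+1}}\le KZ_{n_i}$ and $\sum_{n_i\le k<n_{i+1}}l_k\le K$.

Each coordinate of $Z_n^{-1/2}\sum_{k<n}x_k(H^j\varepsilon)_k$ is a deterministic linear form in $\varepsilon_0,\dots,\varepsilon_{n-1}$. By Lemma 4(ii), its coefficient vector has norm at most $K^j$. Lemma 3 and the Borel–Cantelli lemma give $[H^j\varepsilon]_{n_i}^2=O(\log i)$.

To fill the gaps, put $m_{j,i}=\max_{n_i\le n\le n_{i+1}}[H^j\varepsilon]_n$. Applying Lemma 3 to the coordinates of $Z_{n_{i+1}}^{-1/2}\sum_{k<n}x_k\varepsilon_k$, $n\le n_{i+1}$, gives $m_{0,i}^2=O(\log i)$. For $j\ge1$, split the sequence at $n_i$ and use Lemma 4(ii):

$$m_{j,i}\le[H^j\varepsilon]_{n_i}+\Big(\sum_{n_i\le k<n_{i+1}}(H^j\varepsilon)_k^2\Big)^{1/2}\le[H^j\varepsilon]_{n_i}+Km_{j-1,i}.$$

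Induction again proves the first claim.

For the second claim, (12) gives

$$\sum_{k<n}\pi_k(H\varepsilon)_k^2-2\sum_{k<n}\pi_k(H\varepsilon)_k\varepsilon_k=\sum_{k<n}(1-\pi_k)\varepsilon_k^2-[\varepsilon]_n^2.\tag{13}$$

Since $l_k\to0$, we have $\sum_{k<n}(1-\pi_k)\sim\sum_{k<n}\log(1+l_k)\sim\ell_n$ and $\sum_{k<n}(1-\pi_k)^2=o(\ell_n)$. Also $E[\varepsilon_k^2\mid\mathcal F_k]=1+O(|\xi_k|)$, and $\sum_{k<n}(1-\pi_k)|\xi_k|=o(\ell_n)$ by Lemma 5 and the Cauchy–Schwarz inequality. By Lemma 2, the right side of (13) is thus $(1+o(1))\ell_n$. As $(H\varepsilon)_k$ is $\mathcal F_k$-measurable, the left side is $(1+o(1))\|H\varepsilon\|_n^2+O(1)$. $\square$

The information about the scale $t$ is measured by the non-decreasing sequence

$$S_n=\|\xi\|_n^2-[\xi]_n^2=\sum_{k<n}\pi_k(U\xi)_k^2.$$

Let $\mu_k$ be the last coordinate of $\nu_k$. Theorems 1 and 2 rest on the following lemma.

**Lemma 7.** We have $\alpha_n\to0$, $\liminf_n S_n/\ell_n>0$, and

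$$g\xi\simeq\big((g-t_k)(U\xi)_k\big)_k-H\varepsilon,\tag{14}$$

$$t_nS_n=\sum_{k<n}g_k(S_{k+1}-S_k)-\sum_{k<n}\mu_k+o(\ell_n).\tag{15}$$

**Proof.** *Step 1: the nonlinearity.* Put $\chi_k=(g_k-g)\xi_k$, so that $\eta=g\xi+\varepsilon+\chi$. Fix $\gamma>0$, and call $k$ exceptional if $|g_k-g|>\gamma$. Since $f$ is uniformly continuous near the offsets, $|\xi_k|$ is bounded away from zero on all large exceptional $k$. By Lemma 5, there are $O(\ell_n)$ exceptional indices below $n$.

Write $\chi=\chi'+\chi''$, where $\chi''$ is the restriction of $\chi$ to the exceptional indices. Then $\|\chi'\|_n\le\gamma\|\xi\|_n$ and $\sum_{k<n}x_k\chi_k''=O(\ell_n)$. Apply Lemma 4(ii) to $\chi'$ and Lemma 4(iii) to $\chi''$, and let $\gamma\downarrow0$. This gives

$$H\chi\simeq0,\qquad[\chi]_n^2=o(\ell_n).\tag{16}$$

*Step 2: the first $q$ rows of (9).* The last column of $G_n$ is $(Z_n\bar\xi_n,\|\xi\|_n^2)$ plus a constant vector, and $\vartheta_n$ is bounded. By Lemma 5,

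$$\alpha_n=(g-t_n)\bar\xi_n+\bar\varepsilon_n+\bar\chi_n+Z_n^{-1}\Gamma_n,\qquad\Gamma_n=O(\ell_n).\tag{17}$$

Hence $\alpha_n^\top Z_n\alpha_n=O(\ell_n)$, and (11) gives $\alpha_n\to0$. Likewise $\bar\xi_n\to0$. Multiplying (17) by $x_n^\top$ and using (8), (16) and Lemma 4(iii) gives (14).

*Step 3: excitation produced by the loop.* Apply $U$ to (14). Since $t_k$ is bounded, Lemma 4(ii) gives

$$\|UH\varepsilon\|_n\le K\|U\xi\|_n+o(\sqrt{\ell_n}).$$

By Lemmas 4(ii) and 6, $\|UH\varepsilon\|_n^2\sim\ell_n$. Therefore $\liminf_n S_n/\ell_n>0$.

*Step 4: the last row of (9).* By Lemmas 2 and 5, this row reads

$$\bar\xi_n^\top Z_n\alpha_n+t_n\|\xi\|_n^2=\sum_{k<n}g_k\xi_k^2-\sum_{k<n}\mu_k+o(\ell_n).$$

The last three terms of (17) have $Z_n$-norm $o(\sqrt{\ell_n})$, so $\bar\xi_n^\top Z_n\alpha_n=(g-t_n)[\xi]_n^2+o(\ell_n)$. Thus

$$(t_n-g)S_n=\sum_{k<n}(g_k-g)\xi_k^2-\sum_{k<n}\mu_k+o(\ell_n).$$

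It remains to replace $\xi_k^2$ by $S_{k+1}-S_k$ in the first sum. On the non-exceptional indices this costs at most $2\gamma\|\xi\|_n^2$. On the exceptional indices it costs $o(\ell_n)$: there are $O(\ell_n)$ of them, and $\xi_k^2-\pi_k(\xi_k-x_k^\top\bar\xi_k)^2\to0$. Letting $\gamma\downarrow0$ proves (15). $\square$

**Proofs of Theorems 1 and 2.** Equation (15) expresses $t_n$ as an average of the slopes $g_k$, reflected at the boundary. We use the last-exit argument familiar from Skorokhod's reflection problem.

*Step 1: a comparison principle.* Let $(0,m)\in D'$. We claim that

$$\liminf g_k\ge m\ \Rightarrow\ \liminf t_n\ge m,\qquad \limsup g_k\le m\ \Rightarrow\ \limsup t_n\le m.\tag{18}$$

By (10),

$$\mu_k(m-t_{k+1})\le\|\nu_k\|\,\|\alpha_{k+1}\|.\tag{19}$$

For the first implication, fix $\gamma>0$, put $m'=m-\gamma$, and choose $k_0$ such that $g_k\ge m'$ for $k\ge k_0$. By (15),

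$$Y_n:=(t_n-m')S_n=\sum_{k<n}(g_k-m')(S_{k+1}-S_k)-\sum_{k<n}\mu_k+E_n,\qquad E_n=o(\ell_n).$$

Suppose that $n>k_0$ and $t_n<m'$. Let $j$ be the last index in $[k_0,n)$ with $t_j\ge m'$, or $j=k_0$ if there is none. Then $Y_j\ge\min\{0,Y_{k_0}\}$. For $j\le k<n$ we have $t_{k+1}<m'$, so (19) gives $\mu_k\le\gamma^{-1}\|\nu_k\|\|\alpha_{k+1}\|$. Therefore

$$Y_n\ge\min\{0,Y_{k_0}\}-\gamma^{-1}\sum_{k<n}\|\nu_k\|\|\alpha_{k+1}\|-2\max_{i\le n}|E_i|.$$

The right side is $o(\ell_n)$, and hence $o(S_n)$, by Lemmas 5 and 7. Thus $\liminf t_n\ge m-\gamma$ for every $\gamma>0$. The second implication follows in the same way, with $m'=m+\gamma$ and the inequalities reversed.

*Step 2: the limit.* By (7) and (18), $\liminf t_n\ge\underline t>0$. Then (8) gives $\xi_n=-x_n^\top\alpha_n/t_n\to0$. Hence $g_n\to g$, and in particular $g\ge\underline t$.

It follows that $t_\infty\in[\underline t,\bar t]$, so $(0,t_\infty)\in D'$, and (18) gives $\liminf t_n\ge t_\infty$. If $g\le\bar t$, then (18) also gives $\limsup t_n\le g$. In every case $\limsup t_n\le\bar t$, because $\alpha_n\to0$ and $D'$ is compact. So $t_n\to t_\infty$, which proves (4).

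*Step 3: the regret.* Relation (14) now becomes

$$\xi\simeq rU\xi-g^{-1}H\varepsilon.\tag{20}$$

Iterating a fixed number $J$ of times gives

$$\xi\simeq r^JU^J\xi-g^{-1}\sum_{j<J}r^jU^jH\varepsilon.$$

Each $U^jH$ is a polynomial in $H$, so $[U^jH\varepsilon]_n^2=o(\ell_n)$ by Lemma 6. Lemma 4(ii) then gives $[\xi]_n\le r^J\|\xi\|_n+o(\sqrt{\ell_n})$. Since $r<1$ and $J$ is arbitrary,

$$[\xi]_n^2=o(\ell_n),\qquad \|U\xi\|_n^2=\|\xi\|_n^2+o(\ell_n).\tag{21}$$

The two terms on the right of (20) are asymptotically orthogonal. Indeed, by (12) and Lemmas 2, 5 and 6,

$$\sum_{k<n}\pi_k(U\xi)_k(H\varepsilon)_k=\sum_{k<n}\big(\pi_k(U\xi)_k-\xi_k\big)\varepsilon_k+\bar\xi_n^\top Z_n\bar\varepsilon_n=o(\ell_n).$$

Removing the factors $\pi_k$ on the left changes the sum by $o(\ell_n)$. Taking squared norms in (20) therefore yields

$$\|\xi\|_n^2=r^2\|\xi\|_n^2+g^{-2}\ell_n+o(\ell_n).\tag{22}$$

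Since $\mathcal I_kR_k=(f(\delta_k)/\beta_k)^2\xi_k^2$, this proves (6).

*Step 4: the smallest eigenvalue.* Uniformly over unit vectors $A(\alpha,t)$, the quadratic form of $P_n^{-1}$ equals

$$(\alpha+t\bar\xi_n)^\top Z_n(\alpha+t\bar\xi_n)+t^2S_n+O(1).$$

Taking $\alpha=0$ bounds its minimum by $\|\xi\|_n^2/\|\theta-\theta_*\|^2+O(1)$. By (11) and $\bar\xi_n\to0$, the minimizers therefore satisfy $\alpha\to0$ and $|t|\to1/\|\theta-\theta_*\|$. So the minimum is at least $(1+o(1))S_n/\|\theta-\theta_*\|^2$. Now (21), (22) and $g^2(1-r^2)=t_\infty(2g-t_\infty)$ give (5). $\square$

**Proof of Theorem 3.** We adapt the volume argument of Rissanen (1984). The additional difficulty is that a controller may probe far from the target, where a unit of regret can buy more information. The reference measure below is chosen to remove this advantage.

Put $p_k(x)=1-F(\delta_k-x)$, $\kappa=(h_*-h)/b$ and $\mathcal L_n(\theta)=\sum_{k<n}\mathcal I_kd_k^2$. Then $d_k=b(u_k-\kappa^\top z_k)$. Under the law $P_\theta$ of the data, the conditional probability of $s_{k+1}=1$ is $p_k(d_k)$. Write $\mathrm{kl}$ for the Bernoulli relative entropy.

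*Step 1: localization.* Fix $\gamma\in(0,1)$. By Assumption 2, there is $\epsilon>0$ such that, for $|x|\le2\epsilon$ and all $k$, the number $p_k(x)$ stays away from $0$ and $1$, $|p_k(x)-p_k(0)|\le K|x|$, and

$$\mathrm{kl}(p_k(x),p_k(0))\le\tfrac12(1+\gamma)\mathcal I_kx^2.$$

Choose $\tau\in(0,\frac12)$ with $64\tau\le\epsilon^2\inf_k\mathcal I_k$.

Fix $\theta^0\in\Theta$, with corresponding $b^0$, $\kappa^0$ and $d_k^0$. Then $d_k=(b/b^0)d_k^0-b(\kappa-\kappa^0)^\top z_k$. The signal $z_k$ is bounded, and $F$ is continuous with limits at $\pm\infty$. Hence $\theta^0$ has a relatively compact neighbourhood $W$ in $\Theta$ on which, for all data and all $k$,

$$|d_k-d_k^0|\le\tfrac14(|d_k^0|+\epsilon),\qquad|p_k(d_k)-p_k(d_k^0)|\le\tau.$$

*Step 2: the reference measure.* Define $Q$ by using the same controller and drawing $s_{k+1}=1$ with conditional probability

$$\tilde p_k=\begin{cases}p_k(0),&|d_k^0|\le\epsilon,\\ \tau+(1-2\tau)p_k(d_k^0),&|d_k^0|>\epsilon.\end{cases}$$

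Let $\theta\in W$. In the first case $|d_k|\le2\epsilon$. In the second case $|d_k|\ge\epsilon/2$, and

$$\mathrm{kl}(p_k(d_k),\tilde p_k)\le\frac{(p_k(d_k)-\tilde p_k)^2}{\tilde p_k(1-\tilde p_k)}\le8\tau\le\tfrac12\mathcal I_kd_k^2.$$

Let $\Lambda_n(\theta)$ be the log-likelihood ratio of $P_\theta$ to $Q$ after $n$ observations. In both cases, its increment has $P_\theta$-conditional mean at most $\frac12(1+\gamma)\mathcal I_kd_k^2$. Its conditional variance is at most $Kd_k^2$: in the first case the increment is $O(|d_k|)$, and in the second its second moment is bounded in terms of $\tau$. By Lemma 2,

$$\Lambda_n(\theta)\le\tfrac12(1+2\gamma)\mathcal L_n(\theta)+O(1)\qquad P_\theta\text{-a.s.}\tag{23}$$

*Step 3: the volume bound.* For $i\ge1$, define the stopping time $n_i=\inf\{n:\ell_n\ge i\}$ and the event

$$\mathcal E_i(\theta)=\big\{n_i<\infty,\ \ \mathcal L_{n_i}(\theta)\le i,\ \ \Lambda_{n_i}(\theta)\le\tfrac12(1-\gamma)i\big\}.$$

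For fixed data, any two parameters in $W$ with $\mathcal L_{n_i}\le i$ satisfy

$$(\kappa-\kappa')^\top\Big(I+\sum_{k<n_i}z_kz_k^\top\Big)(\kappa-\kappa')\le Ki.$$

The pair $(\kappa,b)$ is a smooth coordinate system on $\Theta$; for an appended reference, $\kappa$ alone is. So these parameters occupy volume at most $Ki^{q/2}e^{-i/2}$. A change of measure and Fubini's theorem give

$$\int_WP_\theta(\mathcal E_i(\theta))\,d\theta\le e^{(1-\gamma)i/2}\,Ki^{q/2}e^{-i/2},$$

which is summable in $i$. Hence, for almost every $\theta\in W$, only finitely many $\mathcal E_i(\theta)$ occur, $P_\theta$-a.s. Together with (23), this gives

$$\liminf_i\frac{\mathcal L_{n_i}(\theta)}{i}\ge\frac{1-\gamma}{1+2\gamma}\qquad\text{a.s. on }\{\ell_n\to\infty\}.$$

For general $n$, take $i=\lfloor\ell_n\rfloor$, so that $n_i\le n$. Finally, cover $\Theta$ by countably many sets $W$ and let $\gamma\downarrow0$ along a sequence. $\square$

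## 4. Numerical examples

The values below are computed from the theorems, not from simulations.

**Example 1.** Consider Example 3 of ZZG. Here $z_k\equiv1$, $\theta=(0.5,0.8)$, $c_k\equiv0$, $y_k^*\equiv1$, the noise is standard normal, and $D=[-2,2]\times[0.3,2]$. Thus $\theta(t)=(1-0.5t,\,0.8t)$, $\bar t=2.5$ and $1/\mathcal I_k\approx2.28$.

Since $L\ge2\sqrt2$ and $M\ge1$, every admissible constant gain has $g\ge e^{3.5}>\bar t$. Therefore, almost surely,

$$\hat\theta_n\to(-0.25,\,2),\qquad\lim_n\frac1{\log n}\sum_{k<n}R_k=\frac{g^2}{2.5\,(2g-2.5)\,\mathcal I_0}>15.6.$$

If $M$ is taken from the a priori bound $|u_k|\le10$, then $g\ge e^{403.5}$ and the limit exceeds $10^{174}$. By (5), the information along the ray grows only like a small multiple of $\log n$. These limits should therefore not be expected to appear in a short run.

**Example 2.** For the same plant, replace $D$ by its convex hull with $(1,0)$, and take $\beta=0.4$. Then $g\approx0.605$, the estimate converges to approximately $(0.698,0.484)$, and the regret constant drops to the optimal value $2.28$. The same controller is optimal for every noise law satisfying Assumption 2 that has the same $F(-1)$ and has $f(-1)\le0.4$.

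**Example 3.** Let $z_k=(1,(k+1)^{-1/4})$, with the noise, threshold and set point above. The eigenvalues of $\sum_{k<n}z_kz_k^\top$ have orders $n$ and $\sqrt n$. Thus $z_k$ is not persistently exciting, but Assumption 1(a) holds with $\ell_n\sim\frac32\log n$. The optimal regret is approximately $3.42\log n$, and Corollary 2 attains it.

## 5. Concluding remarks

In its own tracking loop, the projected Quasi-Newton algorithm converges to the true parameter rescaled about $\theta_*$. The scale factor is the ratio of the true density to the assumed one, truncated by the projection set. The truncation alone determines the loss in the regret constant, and a set that avoids it gives an optimal controller.

Two cases are not covered. One is a varying offset with a gain for which $f(\delta_k)/\beta_k$ has no limit. The other is a set point with lagged inputs in $z_k$, where Assumption 1 can fail. Also, for varying offsets our optimality statement concerns the regret weighted by $\mathcal I_k$.
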